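# STRICT SUNS AND NEAREST POINTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $S$ be a subset of a normed space $E$ which contains a nearest point to every point of $E$. For $z\in S$, let $S_z$ consist of the points to which $z$ is nearest. Phelps [13] proved that, when $E$ is smooth, $S$ is convex exactly when every $S_z$ is a cone with vertex $z$. He also observed that this fails in every space which is not smooth. Sets with the cone property are now called *strict suns*. They are the sets whose nearest points are characterized by Kolmogorov's criterion. Since the uniform and $L^1$ norms are not smooth, it is natural to ask how much of convexity a strict sun retains in an arbitrary norm.

We show that it retains the topology of a convex set. Suppose that $E$ is a Banach space and that $S$ is a strict sun whose nearest points vary upper semicontinuously. The last condition is automatic if $E$ is finite dimensional or, more generally, if $S$ is approximatively compact. Then the following hold.

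(a) For every $\varepsilon>0$ there is a continuous map $f:E\to S$ with $\|x-f(x)\|\le(1+\varepsilon)\operatorname{dist}(x,S)$.

(b) The set $S$ is a retract of $E$, and so is its intersection with any closed ball whose interior it meets. In particular, these sets are contractible.

(c) If $S$ is approximatively compact, the set of points of $S$ nearest to any given point is cell-like, and hence acyclic.

Vlasov [15] proved that a boundedly compact subset of a Banach space is a sun if its sets of nearest points are acyclic. Statement (c) is the converse for strict suns. Earlier results in this direction are surveyed in [3]. In a general finite-dimensional space, suns are connected (Koshcheev [10]), and indeed path connected and locally path connected (Brown [8]). More is known for special norms, such as the maximum norm and those of Brown's (BM)-spaces [5; 7; 1]. The work closest to ours is that of Alimov [2], who proved (a), (c) and the contractibility of intersections with open balls in spaces of dimension at most three. For arbitrary norms of higher dimension we know of no earlier proof even that a strict sun is simply connected.

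The proof rests on the fact that, at a point outside a strict sun, the distance to the set increases at the greatest possible rate along every *average* of the directions leading away from nearest points. Such directions can therefore be glued by a partition of unity. The resulting flow carries points away from $S$ almost as fast as possible, and we obtain $f$ by running it backwards.

Alimov also proved that in dimension at most three the sets of nearest points of a strict sun are themselves suns and are contractible. We show in §6 that the first assertion fails in dimension four and the second in dimension five. Thus "cell-like" cannot be replaced by "contractible" in (c). In the last section we determine the finite-dimensional spaces in which Phelps's characterization of convexity holds for bounded sets. This too had been done in dimension three [2].

**2. Definitions and remarks.** Throughout, $E$ is a real Banach space and $S$ is a nonempty closed subset. The closed and open balls with center $x$ and radius $r$ are $B(x,r)$ and $B^\circ(x,r)$. We write
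$$d(x)=\inf_{z\in S}\|x-z\|,\qquad P(x)=\{z\in S:\|x-z\|=d(x)\},\qquad S_z=\{x:z\in P(x)\}.$$
The function $d$ is $1$-Lipschitz.

The set $S$ is a **strict sun** if every $P(x)$ is nonempty and
$$z\in P(x)\quad\text{implies}\quad z\in P(z+\lambda(x-z))\ \text{ for all }\lambda\ge0 .$$
Only $\lambda>1$ needs to be checked, the other values following from the triangle inequality. If the conclusion is required merely for one $z$ in each $P(x)$, then $S$ is a **sun**. Our theorems concern strict suns only.

We say that $S$ has **property U** if, for each $x\notin S$ and $\gamma>0$, every point of $P(y)$ lies within $\gamma$ of a point of $P(x)$ whenever $y$ is sufficiently close to $x$.

The set $S$ is **approximatively compact** if, for each $x$, every sequence $z_k\in S$ with $\|x-z_k\|\to d(x)$ has a convergent subsequence. Closed subsets of finite-dimensional spaces are of this kind, as are all boundedly compact sets. For such a set each $P(x)$ is nonempty and compact. Property U also holds, because $z\in P(y)$ implies $\|x-z\|\le d(x)+2\|x-y\|$.

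A nonempty compact subset of $E$ is **cell-like** if it can be contracted to a point within each of its neighborhoods in $E$. It then has the Čech cohomology of a point, that is, it is acyclic.

We use three standard facts.

(i) Every open cover of a metric space has a subordinate partition of unity which is locally finite and locally Lipschitz.

(ii) A locally Lipschitz vector field on an open subset of $E$ has unique maximal integral curves. Its flow is continuous and has open domain.

(iii) If $p\le q$ are real functions on a metric space, $p$ upper and $q$ lower semicontinuous, then some continuous function lies between them (Hahn's theorem).

**3. Outward directions.** In this section $S$ is a strict sun other than $E$, and $G=E\setminus S$. For $x\in G$ put
$$D(x)=\{(x-z)/d(x):z\in P(x)\}.$$
For $0<\rho<d(x)$, let $C(x,\rho)$ be the closed convex hull of the union of the sets $D(y)$ with $\|y-x\|\le\rho$. Its elements have norm at most one.

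The first step in the next proof is a familiar observation (compare Brosowski and Deutsch [6]). What matters here is that it can be iterated.

**Lemma 3.1.** *If $x\in G$, $v\in\operatorname{conv}D(x)$ and $t\ge0$, then $d(x+tv)=d(x)+t$.*

**Proof.** Suppose that $z\in P(y)$, $s\ge0$ and $y'=y+s(y-z)$. Then
$$d(y')=(1+s)d(y)\quad\text{and}\quad P(y)\subseteq P(y').\tag{1}$$
The equality is the cone property. For the inclusion, note that $z'\in P(y)$ gives $\|y'-z'\|\le\|y'-y\|+\|y-z'\|=(1+s)d(y)$.

Now let $r=d(x)$ and $v_i=(x-z_i)/r$, where $z_1,\dots,z_m\in P(x)$. We prove by induction on $m$ that, for all $t_1,\dots,t_m\ge0$,
$$d\Big(x+\sum t_iv_i\Big)=r+\sum t_i\quad\text{and}\quad P(x)\subseteq P\Big(x+\sum t_iv_i\Big).$$
This is trivial for $m=0$. For $m\ge1$ put
$$s=t_m/r,\qquad y=x+(1+s)^{-1}\sum_{i<m}t_iv_i .$$
By the induction hypothesis, $d(y)=r+(1+s)^{-1}\sum_{i<m}t_i$ and $z_m\in P(x)\subseteq P(y)$. Since
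$$y+s(y-z_m)=x+(1+s)(y-x)+srv_m=x+\sum_{i\le m}t_iv_i,$$
both assertions follow from (1). ∎

Directional derivatives of $d$ need not depend continuously on the point. We therefore pass to nearby points by means of steps of a definite length.

**Lemma 3.2.** *Suppose that $S$ has property U and that $0<\alpha<1$. There is a positive function $\delta$ on $G$, locally bounded away from zero, such that $\delta\le d/4$ and*
$$d(x+tv)\ge d(x)+t-\alpha\delta(x)\tag{2}$$
*whenever $x\in G$, $v\in C(x,3\delta(x))$ and $0\le t\le\delta(x)$.*

**Proof.** Fix $a\in G$. By property U and the continuity of $d$, there is a number $\delta_a$ with $0<\delta_a<d(a)/8$ such that every point of $D(y)$ lies within $\alpha/3$ of a point of $D(a)$ whenever $\|y-a\|\le4\delta_a$.

Let $x\in N_a=B^\circ(a,\alpha\delta_a/3)$. Then $d(x)\ge4\delta_a$. Let $v$ be a convex combination of points of the sets $D(y)$ with $\|y-x\|\le3\delta_a$. There is a $w\in\operatorname{conv}D(a)$ with $\|v-w\|\le\alpha/3$. For $0\le t\le\delta_a$, Lemma 3.1 gives
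$$d(x+tv)\ge d(a+tw)-\tfrac23\alpha\delta_a=d(a)+t-\tfrac23\alpha\delta_a\ge d(x)+t-\alpha\delta_a .$$
By continuity the resulting inequality holds for every $v\in C(x,3\delta_a)$.

Take a locally finite open cover $\{W_j\}$ of $G$ with $W_j\subseteq N_{a_j}$. For each $x\in G$ choose a $j$ with $x\in W_j$, and put $\delta(x)=\delta_{a_j}$. Near any point of $G$ this function takes only finitely many values. ∎

**Lemma 3.3.** *Let $\eta$ be a $1$-Lipschitz function on $G$ with $0<\eta<d$. There is a locally Lipschitz map $V:G\to E$ such that*
$$V(y)\in C(y,\eta(y))\qquad(y\in G).\tag{3}$$

**Proof.** The balls $B^\circ(b,\eta(b)/2)$, $b\in G$, cover $G$. Let $\{\varphi_j\}$ be a partition of unity as in (i), with $\varphi_j$ vanishing outside the ball centered at $b_j$. Choose $v_j\in D(b_j)$ and put $V=\sum\varphi_jv_j$. If $\varphi_j(y)>0$, then
$$2\|y-b_j\|<\eta(b_j)\le\eta(y)+\|y-b_j\|,$$
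so $\|y-b_j\|<\eta(y)$. This proves (3). ∎

**4. Almost-nearest-point maps.** We can now prove the principal result.

**Theorem 4.1.** *Let $S$ be a strict sun with property U in a Banach space $E$. For each $\varepsilon>0$ there is a continuous map $f:E\to S$ such that*
$$\|x-f(x)\|\le(1+\varepsilon)d(x)\qquad(x\in E).\tag{4}$$
*In particular, $S$ is a retract of $E$.*

We may suppose that $S\ne E$. Choose $\alpha\in(0,1)$ with $(1+\alpha)/(1-\alpha)=1+\varepsilon$, take $\delta$ from Lemma 3.2, and define
$$\eta(y)=\inf_{x\in G}\big(\delta(x)+\|x-y\|\big)\qquad(y\in G).$$
This function is $1$-Lipschitz and at most $\delta$. It is positive because $\delta$ is locally bounded away from zero.

Let $V$ be any locally Lipschitz field satisfying (3) for this $\eta$. Then $\|V\|\le1$. If $x\in G$ and $\|y-x\|\le\delta(x)$, then $\eta(y)\le2\delta(x)$. Hence
$$V(y)\in C(x,3\delta(x))\quad\text{whenever}\quad\|y-x\|\le\delta(x).\tag{5}$$

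**Lemma 4.2.** *If $T>0$ and $u:[0,T]\to G$ satisfies $u'=V(u)$, then $T\le(1+\varepsilon)\,d(u(T))$.*

**Proof.** Starting from $t_0=0$, define
$$\delta_k=\delta(u(t_k)),\qquad t_{k+1}=\min(T,\,t_k+\delta_k).$$
Since $\delta$ is bounded away from zero on the compact set $u([0,T])$, there is a first $m$ with $t_m=T$.

Let $k<m$. For $t_k\le t\le t_{k+1}$ we have $\|u(t)-u(t_k)\|\le\delta_k$. By (5), $u'(t)$ then lies in the closed convex set $C(u(t_k),3\delta_k)$, and so does the mean of $u'$ over this interval. Applying (2) to that mean, we get
$$d(u(t_{k+1}))\ge d(u(t_k))+(t_{k+1}-t_k)-\alpha\delta_k .$$
Summation gives $d(u(T))\ge T-\alpha\sum_{k<m}\delta_k$.

Now $\sum_{k<m-1}\delta_k=t_{m-1}\le T$. For the last term we have
$$d(u(T))\ge d(u(t_{m-1}))-\delta_{m-1}\ge3\delta_{m-1}.$$
Therefore $d(u(T))\ge T-\alpha T-\alpha d(u(T))$, which is the assertion. ∎

**Proof of Theorem 4.1.** For $x\in G$, let $w_x:[0,T(x))\to G$ be the maximal solution of
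$$w'=-V(w),\qquad w(0)=x.$$
Each initial arc of $w_x$, traversed backwards, is an integral curve of $V$ ending at $x$. Lemma 4.2 therefore shows that $T(x)\le(1+\varepsilon)d(x)$.

Since $w_x$ is $1$-Lipschitz and $E$ is complete, $w_x(t)$ has a limit $f(x)$ as $t\to T(x)$. If this limit were in $G$, the solution could be continued. Hence $f(x)\in S$, and $\|x-f(x)\|\le T(x)$. Putting $f(x)=x$ on $S$, we obtain (4).

Continuity at points of $S$ follows from (4). Let $x\in G$ and $\gamma>0$, and choose $t<T(x)$ with $d(w_x(t))<\gamma$. For all $y$ near $x$ we have $T(y)>t$ and $\|w_y(t)-w_x(t)\|<\gamma$, and so $d(w_y(t))<2\gamma$. Since $f$ is constant along integral curves, (4) gives
$$\|f(y)-f(x)\|=\|f(w_y(t))-f(w_x(t))\|\le\gamma+3(1+\varepsilon)\gamma .$$
Thus $f$ is continuous. ∎

In the next section we shall need to let the error vary with the point.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1 there is a continuous map $F:E\times(0,1]\to S$ such that $\|x-F(x,\varepsilon)\|\le(1+\varepsilon)d(x)$.*

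**Proof.** For $k\ge1$, let $L_k=(1+1/(k+1))^{1/2}$, and let $f_k:E\to S$ be continuous with $\|x-f_k(x)\|\le L_kd(x)$. For $\varepsilon=(1-s)/k+s/(k+1)$, $0\le s\le1$, put
$$F(x,\varepsilon)=f_{k+1}(y),\qquad y=(1-s)f_k(x)+sx .$$
This equals $f_k(x)$ when $s=0$ and $f_{k+1}(x)$ when $s=1$, so $F$ is well defined and continuous. Since $d(y)\le s\|x-f_k(x)\|$,
$$\|x-F(x,\varepsilon)\|\le(1-s+sL_{k+1})\|x-f_k(x)\|\le L_k^2d(x)\le(1+\varepsilon)d(x).\qquad∎$$

In a convex set, symmetric nearest points are obtained by averaging. Points of a strict sun cannot in general be averaged, but the field $V$ can.

**Theorem 4.4.** *Let $S$ be a strict sun with property U. Let a compact group $\Gamma$ act continuously on $E$ by linear isometries which preserve $S$. Then the map $f$ of Theorem 4.1 can be chosen to commute with $\Gamma$. If $S$ is approximatively compact, every point fixed by $\Gamma$ has a nearest point in $S$ which is fixed by $\Gamma$.*

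**Proof.** The function $\eta_1(y)=\min_{g\in\Gamma}\eta(gy)$ is positive, invariant, $1$-Lipschitz and at most $\eta$. Let $V_1$ be given by Lemma 3.3 for $\eta_1$. Using normalized Haar measure, put
$$V(y)=\int_\Gamma g^{-1}V_1(gy)\,dg .$$
This field commutes with $\Gamma$, and it is locally Lipschitz because orbits are compact. Since $C(gy,\rho)=gC(y,\rho)$, it satisfies (3). Its flow, and hence $f$, commutes with $\Gamma$. Thus $f(x)$ is fixed whenever $x$ is. For the last assertion, let $\varepsilon\to0$ and take a convergent subsequence of the points $f(x)$. ∎

**5. Intersections with balls.** The connection between maps satisfying (4) and intersections with open balls is known from the work of Tsar'kov; see [3]. A second use of the cone property allows us to treat closed balls as well.

**Theorem 5.1.** *Let $S$ be a strict sun with property U, let $c\in E$, and let $r>d(c)$. Then $S\cap B(c,r)$ is a retract of $E$, and $S\cap B^\circ(c,r)$ is a retract of $B^\circ(c,r)$. Both sets are therefore contractible.*

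**Proof.** Write $A=S\cap B(c,r)$ and $A^\circ=S\cap B^\circ(c,r)$. Put
$$\beta(x)=r-d(x)-\|x-c\|,\qquad \Omega=\{x:\beta(x)>0\}.$$
The set $\Omega$ is open and contains $c$. It is star-shaped about $c$, since $\beta$ does not decrease as $x$ moves along a segment towards $c$.

For $x\in\Omega$ let $g(x)=F(x,\beta(x)/r)$, with $F$ as in Corollary 4.3. Since $d(x)<r$ on $\Omega$,
$$\|g(x)-c\|\le\|x-c\|+d(x)+\beta(x)d(x)/r<r .$$
Thus $g(\Omega)\subseteq A^\circ$. The map $g$ fixes the points of $\Omega\cap S$, and we extend it to $\Omega\cup A$ by the identity on $A$. The extension is continuous because $\|g(x)-x\|\le2d(x)$.

We claim that if $z\in A$ and $0\le\lambda<1$, then $x=c+\lambda(z-c)$ belongs to $\Omega$. Indeed,
$$d(x)+\|x-c\|\le\|x-z\|+\|x-c\|=\|z-c\|\le r .$$
If equality held throughout, we should have $x\in S_z$ and $\|z-c\|=r$. Since $S_z$ is a cone with vertex $z$, it would contain $c$. This would give $d(c)=r$, contrary to hypothesis.

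For $x\in E$ define
$$q(x)=\sup\{\lambda\in[0,1]:c+\lambda(x-c)\in\Omega\}.$$
The function $q$ is positive and lower semicontinuous, and it equals $1$ on $A$ by the claim. Apply (iii) to $q$ and the characteristic function of the closed set $A$. We obtain a continuous $q_0$ with $0\le q_0\le q$ and $q_0=1$ on $A$. Put
$$\pi(x)=c+\frac{q_0(x)}{1+\operatorname{dist}(x,A)}\,(x-c).$$
This continuous map fixes the points of $A$. Off $A$ the coefficient is less than $q(x)$, so $\pi$ carries $E\setminus A$ into $\Omega$.

Hence $g\circ\pi$ retracts $E$ onto $A$. It carries $E\setminus A$ into $A^\circ$, so it also retracts $B^\circ(c,r)$ onto $A^\circ$. ∎

**Theorem 5.2.** *If $S$ is an approximatively compact strict sun in a Banach space, then $P(x)$ is cell-like for every $x$.*

**Proof.** By approximative compactness, each neighborhood of the compact set $P(x)$ contains $S\cap B(x,r)$ for some $r>d(x)$. This set contains $P(x)$, and it is contractible by Theorem 5.1. ∎

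For polyhedral norms the cone property follows from the absence of false local minima. That implication is known (compare [4; 6]), and it gives our results the following form.

**Corollary 5.3.** *Let $E$ be finite dimensional, with a polytope as its unit ball. Suppose that, for each $x\in E$, every local minimum of $z\mapsto\|x-z\|$ on the closed set $S$ is a global minimum. Then $S$ is a retract of $E$, and each nonempty intersection of $S$ with a closed ball is cell-like.*

**Proof.** Let $x\notin S$, $z\in P(x)$ and $\lambda>1$. The polytope $B(x,d(x))$ coincides near $z$ with its dilation by $\lambda$ about $z$. Hence $z$ is a local, and so a global, nearest point to $z+\lambda(x-z)$. Thus $S$ is a strict sun, and Theorems 4.1, 5.1 and 5.2 apply. ∎

A circle in the Euclidean plane shows that this corollary does not hold for all norms.

**6. Sets of nearest points.** The restriction $r>d(c)$ in Theorem 5.1 cannot be removed.

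**Theorem 6.1.** *There is a strict sun in a five-dimensional normed space for which some $P(x)$ is not contractible. There is a strict sun in a four-dimensional normed space for which some $P(x)$ is not locally connected, and hence is not a sun.*

The examples are epigraphs. If $y$ is a point of a closed ball $B$, we write $B_\lambda=y+\lambda(B-y)$.

**Lemma 6.2.** *Let $K$ be a nonempty closed convex set in a finite-dimensional normed space $Y$, and let $\psi:K\to\mathbb R$ be continuous. Suppose that whenever $y$ minimizes $\psi$ on $K\cap B$, for a closed ball $B$ of positive radius, it also minimizes $\psi$ on $K\cap B_\lambda$ for all $\lambda>1$. Then*
$$S=\{(y,t):y\in K,\ t\ge\psi(y)\}$$
*is a strict sun in $Y\times\mathbb R$ with the norm $\max(\|y\|,|t|)$.*

**Proof.** The set $S$ is closed. Let $B\times[a,b]$ be a ball of positive radius which contains $(y,t)\in S$ and whose interior misses $S$. Suppose that the interior of its dilation by some $\lambda>1$ about $(y,t)$ contains a point $(y',t')$ of $S$. We must derive a contradiction.

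The point $y+(y'-y)/\lambda$ lies in $K\cap\operatorname{int}B$. This set is therefore nonempty, and hence dense in $K\cap B$. On it we have $\psi\ge b$, since the interior of $B\times[a,b]$ misses $S$. By continuity, $\psi\ge b$ on $K\cap B$.

But $\psi(y)\le t\le b$. Hence $\psi(y)=t=b$, and $y$ minimizes $\psi$ on $K\cap B$. The dilated interval again has upper endpoint $b$, so $\psi(y')\le t'<b=\psi(y)$. This contradicts the hypothesis. ∎

**Proof of Theorem 6.1.** Let $Y$ consist of the triples $y=(p,s,h)\in\mathbb R^2\times\mathbb R\times\mathbb R$, with
$$\|y\|=|p|+\max(|s|,|h|),$$
where $|p|$ is the Euclidean length. Let $K=\{y:|s|\le1\}$, and let $(r,\theta)$ be polar coordinates for $p$.

Choose a $2\pi$-periodic $C^1$ function $\mu$, with $|\mu|\le1/4$ and $|\mu'|\le1/4$, whose zeros modulo $2\pi$ are exactly $0,\pm1,\pm\frac12,\pm\frac13,\dots$. Put $\sigma(\theta)=(\sin\theta)/8$. Writing $a_\pm=\max(\pm a,0)$, define for $|s|\le1$
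$$W=\mu(\theta)^2+\sigma(\theta)_+^2\,(1-r-s)_+^2+\sigma(\theta)_-^2\,(1-r+s)_+^2,$$
$$g(p,s)=1-r+rW,\qquad \psi(p,s,h)=e^{-h}\,(g(p,s)-h)_+ .$$
The function $g$ is continuous, with $g(0,s)=1$, and it is $C^1$ where $p\ne0$. Both $g$ and $\psi$ are convex in $s$.

*An estimate for $g$.* At each $\theta$, at most one of $\sigma_+$ and $\sigma_-$ is nonzero. Thus $|W_r|=|W_s|$, and for a number $u\in[0,2]$ we have
$$W=\mu^2+\sigma^2u^2,\qquad W_\theta=2\mu\mu'+2\sigma\sigma'u^2 .$$
It follows that $W\le1/8$. By the Cauchy–Schwarz inequality, $W_\theta^2\le4W(\mu'^2+\sigma'^2u^2)\le W/2$. Hence $(1-W)^2+W_\theta^2\le1$.

For $p\ne0$, the radial and angular components of $\nabla_pg$ are $-1+W+rW_r$ and $W_\theta$, while $g_s=rW_s$. Therefore
$$|\nabla_pg|\le1+|g_s| .$$
Consequently, for every $(p,s)$ with $|s|\le1$ and every unit vector $\omega\in\mathbb R^2$, there is a $\kappa\in\{-1,0,1\}$ such that, as $t\downarrow0$,
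$$|s+\kappa t|\le1\quad\text{and}\quad g(p+t\omega,s+\kappa t)\le g(p,s)+t+o(t).\tag{6}$$
For $p\ne0$ take $\kappa=-\operatorname{sgn}g_s$, noting that $g_s<0$ forces $s<1-r$ and that $g_s>0$ forces $s>r-1$. For $p=0$ take $\kappa=0$ and use $g\le1$.

*The hypothesis of Lemma 6.2.* Let $B$ have center $(p_0,s_0,h_0)$ and radius $\rho$. Call
$$I=\{(p_0,s,h_0+\rho):|s-s_0|\le\rho\}$$
its upper edge. Suppose that $y=(p,s,h)$ minimizes $\psi$ on $K\cap B$. If $\psi(y)=0$ there is nothing to prove, so let $\psi(y)>0$.

If $p\ne p_0$, take $\omega=(p_0-p)/|p_0-p|$ and $\kappa$ as in (6). For small $t>0$ the point $(p+t\omega,s+\kappa t,h+t)$ lies in $K\cap B$. The value of $\psi$ there is at most $e^{-t}\psi(y)+o(t)<\psi(y)$, a contradiction. Thus $p=p_0$. Since $\psi$ is strictly decreasing in $h$ where it is positive, $h=h_0+\rho$. We have shown that *a positive minimum over any ball can be attained only on its upper edge*.

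The upper edge of $B_\lambda$ is $I_\lambda=y+\lambda(I-y)$. By convexity in $s$, the point $y$ minimizes $\psi$ on $K\cap I_\lambda$. Hence the minimum $m(\lambda)$ of $\psi$ on $K\cap B_\lambda$ is either $\psi(y)$ or $0$.

The function $m$ is continuous. Indeed, for $1\le\lambda<\lambda'$, the contraction about $y$ with ratio $\lambda/\lambda'$ maps $K\cap B_{\lambda'}$ into its subset $K\cap B_\lambda$, and it moves points by at most $2\rho(\lambda'-\lambda)$. Since $m(1)=\psi(y)$, we conclude that $m(\lambda)=\psi(y)$ for all $\lambda\ge1$. By Lemma 6.2, the epigraph $S$ of $\psi$ is a strict sun in the five-dimensional space $Y\times\mathbb R$.

*The nearest points.* Let $x=(0,-1)\in Y\times\mathbb R$. Since $\psi\ge0$ and $\psi(0,0,1)=0$, we have $d(x)=1$, and $P(x)$ consists of the points $(y,0)$ with $\|y\|\le1$ and $\psi(y)=0$. These conditions say that
$$h=1-r,\qquad |s|\le1-r,\qquad rW=0 .$$
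Dropping the coordinate $h$, we identify $P(x)$ with a set $Z$ of pairs $(p,s)$. Put
$$n^\pm=(0,\pm1),\qquad q=((1,0),0),\qquad q_k=\big((\cos\tfrac1k,\sin\tfrac1k),0\big)\quad(k=\pm1,\pm2,\dots).$$
Then $Z$ is the union of the solid triangle $n^+n^-q$, the segments $[n^+,q_k]$ for $k>0$, and the segments $[n^-,q_k]$ for $k<0$.

Let $H:Z\times[0,1]\to Z$ be a homotopy starting at the identity. Let $t_0$ be the largest number such that $H(q,t)=q$ on $[0,t_0]$. By uniform continuity there is a $t_1\in[t_0,1]$, with $t_1>t_0$ unless $t_0=1$, such that $r>1/2$ at $H(q_k,t)$ for all $t\le t_1$ and all large $|k|$.

On $Z\cap\{r>0\}$ the angle $\theta$ is continuous and takes countably many values, so it is constant along paths. Thus, for $t\le t_1$ and large $|k|$, the point $H(q_k,t)$ remains on the segment ending at $q_k$. Letting $k\to+\infty$ and $k\to-\infty$, we find that
$$H(q,t)\in[n^+,q]\cap[n^-,q]=\{q\}\qquad(t\le t_1).$$
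Hence $t_1=t_0=1$. But then the points $H(q_k,1)$, for large $|k|$, have distinct angles, so $H(\cdot,1)$ is not constant. Therefore $Z$ is not contractible.

*Dimension four.* Omit the coordinate $s$, and take $W=\mu^2$ and $K=Y$. The same argument, with each upper edge reduced to a point, shows that the epigraph is a strict sun. Now $P(x)$ is homeomorphic to the union of the radii of the unit disk at the angles $0,\pm1,\pm\frac12,\dots$, which is not locally connected. It is not a sun, since suns in finite-dimensional spaces are locally path connected [8]. ∎

We do not know whether $P(x)$ must be contractible for a strict sun in dimension four.

**7. Bounded sets and convexity.** Tsar'kov [14] proved the following theorem about a finite-dimensional space $E$. Every bounded set which contains exactly one nearest point to each point of $E$ is convex if and only if the extreme points of the dual unit ball are dense in the dual unit sphere. Alimov [2] extended this to strict suns in dimension three. Theorem 5.1 removes the restriction on the dimension.

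**Theorem 7.1.** *For a finite-dimensional normed space $E$ the following are equivalent.*

(i) *A nonempty compact set $S\subseteq E$ is convex whenever $S_z$ is a cone with vertex $z$ for each $z\in S$.*

(ii) *The extreme points of the unit ball of $E^*$ are dense in its unit sphere.*

The passage from topology to convexity is a classical argument with top-sets; compare Kuiper [11]. We give it in the form we need.

**Lemma 7.2.** *Let $K$ be a nonempty compact set in a finite-dimensional space $E$. If each nonempty intersection of $K$ with a closed half-space is cell-like, then $K$ is convex.*

**Proof.** We use induction on the dimension of the affine hull $M$ of $K$, the case of a point being trivial. Let $\varphi$ be a linear functional which is not constant on $K$. Let $b$ be its maximum on $K$, and let $T=K\cap\{\varphi=b\}$.

Suppose that the half-space $\{\chi\ge a\}$ meets $T$. The compact sets
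$$K\cap\{\chi+k(\varphi-b)\ge a\}$$
are cell-like for large $k$, and they decrease to $T\cap\{\chi\ge a\}$. Every open neighborhood of this intersection contains one of them, so the intersection is cell-like. By the induction hypothesis, $T$ is convex.

Each point of the relative boundary $\Sigma$ of $\operatorname{conv}K$ lies in the convex hull of such a set $T$. Hence $\Sigma\subseteq K$.

Suppose that a relative interior point $p$ of $\operatorname{conv}K$ is not in $K$, and let $\pi$ be an affine projection of $E$ onto $M$. The set $K$ is itself cell-like, so it contracts within $\pi^{-1}(M\setminus\{p\})$. Then $\Sigma$ contracts within $M\setminus\{p\}$. This is impossible, since $\Sigma$ is a topological sphere and a retract of $M\setminus\{p\}$. ∎

**Proof of Theorem 7.1.** (i) $\Rightarrow$ (ii). A bounded set with unique nearest points is compact, and it is a sun by Vlasov's theorem quoted in §1. By uniqueness it is a strict sun. It is therefore convex, and (ii) follows from Tsar'kov's theorem.

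(ii) $\Rightarrow$ (i). Let $S$ be a compact strict sun. Let $J=\{\chi\ge b\}$, with $\|\chi\|=1$, be a half-space meeting $S$, and let $N$ be an open neighborhood of $S\cap J$. By compactness there is a $\gamma>0$ such that $\chi\le b-2\gamma$ on $S\setminus N$.

By Straszewicz's theorem [9], every extreme point of the dual ball is a limit of exposed points. Hence (ii) provides an exposed point $\varphi$ with $|\varphi-\chi|<\gamma$ on $S$. With $a=b-\gamma$ we have
$$S\cap J\subseteq S\cap\{\varphi>a\}\subseteq N .$$

The functional $\varphi$ is the only norming functional of some unit vector $v$, so it is the derivative of the norm at $v$. Choose $p$ with $\varphi(p)=a$. For each $y$, the quantity $\|p+tv-y\|-t$ decreases to $a-\varphi(y)$ as $t\to\infty$. The balls $B^\circ(p+tv,t)$ therefore increase to the half-space $\{\varphi>a\}$, as in the proof of Lemma 3.3 of [13].

One of these balls contains the compact set $S\cap J$. Its intersection with $S$ lies in $N$ and is contractible by Theorem 5.1. Thus $S\cap J$ is cell-like, and $S$ is convex by Lemma 7.2. ∎
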